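# Exact recovery by selective ℓ₁ minimization beyond the range of basis pursuit

Claude

*Autonomous unpublished manuscript*

***Abstract*—The selective ℓ₁ minimization of Le, Lauer and Bloch repeatedly solves a weighted ℓ₁ problem and removes the weight of the largest entry. Its known recovery theorem applies only when basis pursuit already succeeds. We prove a deterministic recovery condition for the unmodified algorithm that contains this theorem, needs no coherence bound, and tolerates wrong selections. We then consider $s$-sparse vectors in $\mathbb R^n$ with at most $r$ entries in each octave of magnitude. As $s/r\to\infty$, all of them are recovered from $(1+o(1))\,s\,[1+2\log(n/s)/\log(s/r)]$ Gaussian measurements, whereas basis pursuit needs order $s\log(n/s)$. This threshold is exact for the algorithm when $rs^2\le n^{1-\kappa}$ for a fixed $\kappa>0$.**

***Index Terms*—Compressive sensing, convex relaxation, null space property, phase transition, sparsity.**

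## I. Introduction

This paper studies the selective ℓ₁ minimization (Sℓ₁M) introduced by Le, Lauer and Bloch [1] for compressive sensing and switched system identification. The task is to find a sparse vector $x$ from $b=Ax\ne0$, where $A\in\mathbb R^{m\times n}$ has rank $m<n$. The algorithm starts from basis pursuit, that is, from a solution of least ℓ₁-norm, and then frees one variable per iteration. The question is when these iterations provably repair a failure of basis pursuit.

**Related work.** The main theorem of [1] passes from a null space property of order $k$ to the recovery of $(k+h)$-sparse vectors. Section II-A shows that its hypotheses already make basis pursuit exact. Wang and Yin [2] analyzed the individual steps of a closely related scheme through a truncated null space property, and left a recovery guarantee for the whole iteration open. Khajehnejad et al. [3] proved that a two-step reweighting raises the threshold of basis pursuit for a single random signal with suitably distributed amplitudes.

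Decay of the amplitudes is known to help orthogonal matching pursuit (OMP). The uniform guarantees in [4], [5] assume restricted isometry or small coherence, and so require at least order $s\log(n/s)$ measurements. For one fixed, geometrically decaying signal, about $s$ Gaussian measurements can suffice [6]. The idea of letting a greedy method make a proportional number of wrong selections appears in Zhang's analysis of OMP [7].

**Contribution.** Section II-B shows that Sℓ₁M is exact as soon as its subproblems retain a fixed fraction of the unselected part of $x$ and small sets of columns are independent. This has three consequences.

1. We obtain a deterministic recovery condition with a sharp constant, which contains the theorem of [1] (Theorem 2).
2. A related argument recovers vectors with $k+h$ nonzeros and Gaussian amplitudes, where $k$ is the exact uniform limit of basis pursuit and $h$ and $k$ are proportional to $n$ (Theorem 3).
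3. For Gaussian matrices we obtain a uniform threshold for decaying vectors, with a matching converse in a wide range (Theorem 4).

To our knowledge, these are the first guarantees for Sℓ₁M outside the range of basis pursuit. We also know of no earlier efficient method proved to recover all vectors with a fixed geometric decay from $O(s)$ Gaussian measurements when $s$ is a fractional power of $n$.

## II. Sparse recovery

Write $x_1^*\ge x_2^*\ge\cdots$ for the sorted magnitudes of a vector, padded with zeros, and set
$$\|x\|_{(k)}=\sum_{i\le k}x_i^*,\qquad \sigma_k(x)=\|x\|_1-\|x\|_{(k)}.$$
The restriction of $x$ to an index set $T$ is $x_T$, the $i$th column of $A$ is $A_i$, and $S$ is the support of $x$. Logarithms are natural. The letters $c,C$ denote positive absolute constants whose values may change.

### A. The selective scheme and its known guarantee

For a set $T$ of freed indices, consider
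$$\min_z\|z_{T^c}\|_1\quad\text{s.t.}\quad Az=b.\tag{1}$$

**Algorithm 1** (Sℓ₁M [1]). Set $T_1=\emptyset$. For $l=1,2,\dots$:

- Take any minimizer $z^l$ of (1) with $T=T_l$. If it vanishes outside $T_l$, return it.
- Select the smallest index $q_l\notin T_l$ that maximizes $|z_i^l|$ over $i\notin T_l$, and set $T_{l+1}=T_l\cup\{q_l\}$.
- If $z^l$ vanishes outside $T_{l+1}$, return it.

The algorithm *recovers* $x$ if it returns $x$ for every choice of minimizers. Its output is supported on the selected indices. The selected columns are linearly independent [1, Lemma 4], since a column in the span of the freed ones has coefficient zero in every minimizer. Hence there are at most $m$ selections.

Put $a_l=|z^l_{q_l}|$ and $V_l=\|z^l_{T_l^c}\|_1$. Since $z^l$ and $x$ are feasible at every iteration,
$$V_{l+1}\le V_l-a_l,\qquad V_l\le\|x_{T_l^c}\|_1.\tag{2}$$

**Definition 1.** For $1\le k\le K$, the matrix $A$ has the *null space property (NSP) of order $k$ and depth $K$ with constant $\gamma$* if
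$$\|\delta\|_{(k)}\le\gamma\,\sigma_K(\delta)\qquad\text{for all }\delta\in\operatorname{Ker}A.$$

This is the truncated NSP of [2] in different notation. When no depth is mentioned, $K=k$, which gives the usual NSP.

Let $\mu$ be the mutual coherence of $A$. We state the result of [1] with the column normalization used in its proof.

**Theorem 1** ([1, Theorem 3]). *Let $A$ have unit columns and the NSP of order $k$ with constant $\gamma<1/2$. Suppose that $1\le h\le k$ and*
$$\gamma<\frac{1-(4h-1)\mu}{1+(4h+1)\mu}.\tag{3}$$
*Then Algorithm 1 reaches every $(k+h)$-sparse vector within $h+1$ iterations.*

Condition (3) is equivalent to $\frac{h\mu}{1+\mu}<\frac{1-\gamma}{4(1+\gamma)}$. Kernel vectors satisfy $\|\delta\|_\infty\le\frac{\mu}{1+\mu}\|\delta\|_1$ [1, Lemma 5], so
$$\|\delta\|_{(k+h)}\le\Big(\frac\gamma{1+\gamma}+\frac{1-\gamma}{4(1+\gamma)}\Big)\|\delta\|_1=\frac{1+3\gamma}{4+4\gamma}\|\delta\|_1.\tag{4}$$
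The last factor is below $1/2$. Thus $A$ has the NSP of order $k+h$ with a constant below one, and the first iterate is already exact.

### B. Recovery beyond basis pursuit

*1) Number of wrong selections:* For $\eta\in(0,1]$, let $\tau(\eta)$ be the unique solution in $[1,\infty)$ of
$$\eta\tau=1+\log\tau.$$
Then $\tau(1)=1$, and $\tau(\eta)=1+O(\sqrt{1-\eta})$ as $\eta\to1$.

**Proposition 1.** *Let $s=|S|$ and $\tau=\tau(\eta)$. Suppose that, whenever $|S\cup T|\le\tau s$, every minimizer $z$ of (1) satisfies*
$$\sum_{i\notin T}\min(|x_i|,|z_i|)\ge\eta\,\|x_{T^c}\|_1.\tag{5}$$
*Then Algorithm 1 selects at most $(\tau-1)s$ indices outside $S$. If, in addition, every set of at most $\tau s$ columns is independent, it recovers $x$.*

*Proof:* Suppose that $N$ is the first iteration with $|S\cup T_{N+1}|>\tau s$. Then $q_N\notin S$, and (5) holds at iterations $1,\dots,N$. Let $U=S\setminus T_N$, so that $|S\cup T_{N+1}|=N+|U|$.

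By (5), $V_N\ge a_N+\eta\|x_U\|_1$. Together with (2), this gives, for every $l\le N$,
$$\sum_{j=l}^Na_j\le\sum_{j=l}^N|x_{q_j}|+(1-\eta)\|x_U\|_1.\tag{6}$$
Let $u_l=\min_{j\le l}a_j>0$, with the convention $1/u_0=0$. Assign to each $i\in S$ the level $u(i)=u_j$ if $i=q_j$ with $j\le N$, and $u(i)=u_N$ if $i\in U$. Put $t_i=|x_i|/u(i)$. Multiplying (6) by $1/u_l-1/u_{l-1}\ge0$ and summing over $l$ yields
$$N\le\sum_{j=1}^N\frac{a_j}{u_j}\le\sum_{i\in S\setminus U}t_i+(1-\eta)\sum_{i\in U}t_i.\tag{7}$$

Next, fix $u>u_N$ and let $l$ be the first iteration with $a_l<u$. Then $S\setminus T_l=\{i\in S:u(i)<u\}$, and $|z_i^l|<u$ outside $T_l$. Hence (5) gives
$$\sum_{i\in S:\,u(i)<u}\big(\min(|x_i|,u)-\eta|x_i|\big)\ge0.$$
Integrating against $du/u^2$ over $(u_N,\infty)$, we obtain
$$\sum_{i\in S}\psi(t_i)\ge0,\qquad
\psi(t)=\begin{cases}(1-\eta)t,&t\le1,\\ 1+\log t-\eta t,&t>1.\end{cases}$$
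The function $\psi$ is concave, nondecreasing on $[0,1/\eta]$, and negative on $(\tau,\infty)$.

Set $t_i'=\max(t_i,1/\eta)$ on $U$ and $t_i'=t_i$ on $S\setminus U$. Then $\sum_i\psi(t_i')\ge0$, and Jensen's inequality gives $\sum_it_i'\le\tau s$. On $U$ we have $(1-\eta)t_i\le t_i'-1$. Therefore (7) implies $N+|U|\le\tau s$, a contradiction.

Finally, the difference between the output and $x$ is a kernel vector with at most $\tau s$ nonzeros. Under the independence assumption it is zero. ∎

*2) Sparse recovery condition:* The following notion takes the place of $k$-sparsity.

**Definition 2.** A vector $x$ is *$(k,\theta)$-concentrated* if $\sigma_k(x_R)\le\theta\|x_R\|_1$ for every index set $R$.

The $(k,0)$-concentrated vectors are the $k$-sparse ones. If $x^*_{j+k}\le\theta x_j^*$ for all $j$, then $x$ is $(k,\theta)$-concentrated, however large its support. Indeed, each subvector inherits these inequalities, and it remains to sum them over $j$.

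**Theorem 2.** *Let $A$ have the NSP of order $k$ and depth $K$ with constant $\gamma$. Let $x$ be $(k,\theta)$-concentrated with $s$ nonzeros. Suppose that*
$$\gamma+\theta<1\qquad\text{and}\qquad\tau s<K+1,\quad\text{where }\tau=\tau\Big(1-\frac\theta{1-\gamma}\Big).$$
*Then Algorithm 1 recovers $x$, with at most $(\tau-1)s$ wrong selections.*

*Proof:* Let $|S\cup T|\le\tau s$, so that $|S\cup T|\le K$. Let $z$ minimize (1), and put
$$\delta=z-x,\qquad D=\sum_{i\in S\setminus T}(|x_i|-|z_i|)_+.$$
Optimality gives $\|\delta_{(S\cup T)^c}\|_1\le D$. Let $\Lambda$ index the $k$ largest entries of $x$ in $S\setminus T$, or all of them if there are fewer. The NSP gives
$$\|\delta_\Lambda\|_1\le\gamma\|\delta_{(S\cup T)^c}\|_1.\tag{8}$$
Consequently,
$$D\le\|\delta_\Lambda\|_1+\sigma_k(x_{T^c})\le\gamma D+\theta\|x_{T^c}\|_1.$$
The left side of (5) equals $\|x_{T^c}\|_1-D$, so (5) holds with $\eta=1-\theta/(1-\gamma)$. The NSP also excludes nonzero $K$-sparse kernel vectors. Proposition 1 applies. ∎

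For $\theta=0$ the proof gives $D=0$ and $z^1=x$. By (4), Theorem 1 is contained in this case.

Theorem 2 also gives more under the usual NSP alone. That property implies $\|\delta\|_{(K)}\le\frac Kk\frac\gamma{1+\gamma}\|\delta\|_1$ for $K\ge k$. For $k\le K<k/\gamma$, it therefore implies the NSP of order $k$ and depth $K$ with constant
$$\frac{\gamma k}{k-\gamma(K-k)}<1.$$
So for small enough $\theta$, all $(k,\theta)$-concentrated vectors with fewer than $k/\gamma$ nonzeros are recovered. When $\gamma<1/2$, the bound $k/\gamma$ exceeds the ceiling $2k$ of Theorem 1.

*3) Sharpness of the condition:* The constant in $\gamma+\theta<1$ cannot be increased, whatever the depth. Fix $k<\beta<s\le K$ and let $x$ be the indicator of a set $S$ of size $s$, so that $\theta=1-k/s$. For large $n$, let the kernel be spanned by the vector $\delta$ equal to $1$ on $S$ and to $\beta/(n-s)$ elsewhere. The NSP holds with $\gamma=\frac{k(n-s)}{\beta(n-K)}$, and $\gamma+\theta\to1$ as $n\to\infty$ and $\beta\to s$. Yet every iterate equals $x-\delta$, which vanishes on $S$.

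For rapidly decaying vectors, the matrix condition is also necessary.

**Proposition 2.** *Suppose that any $s$ columns of $A$ are independent. The following are equivalent.*

*(a) For some $\theta>0$, Algorithm 1 recovers all $s$-sparse $x$ with $x_{j+1}^*\le\theta x_j^*$ for all $j$.*

*(b) $A$ has the NSP of order $1$ and depth $s$ with a constant below one.*

*Proof:* Theorem 2 with small $\theta$ shows that (b) implies (a).

If (b) fails, compactness gives a least $j\in\{1,\dots,s\}$ for which some nonzero kernel vector has $\delta_1^*\ge\sigma_j(\delta)$. Let $i$ index its largest entry and $T$ the next $j-1$. By the minimality of $j$ and Lemma 2 in Appendix A, there is an arbitrarily fast decaying $x$ with support $T\cup\{i\}$ for which the first $j-1$ selections form $T$. From then on, any minimizer $z$ can be replaced by $z-(z_i/\delta_i)\delta$ without increasing the objective. The resulting run never selects $i$ and does not return $x$. ∎

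*4) Vectors with $k+h$ nonzeros:* The next result uses only the usual NSP and a much milder variation of the amplitudes. Its last step is the familiar argument for a partially known support [2], [8].

**Theorem 3.** *Let $A$ have the NSP of order $k$ with any constant below one, and let $1\le h\le k/8$. Suppose that $x$ is $(k+h)$-sparse and*
$$\|x\|_{(3h)}+\frac nh\,\sigma_{k-8h}(x)<4h\,x^*_{8h}.\tag{9}$$
*Then Algorithm 1 recovers $x$, and $z^l=x$ for all $l\ge4h+1$.*

*Proof:* Put $t=4h$, $\sigma=\sigma_{k-2t}(x)$ and $E=2n\sigma/t$. For $l\le t+1$, let $\delta=z^l-x$. Let $Q$ consist of $T_l$ and the indices of the $k-2t$ largest entries of $x$. Optimality gives $\|\delta_{Q^c}\|_1\le\|\delta_Q\|_1+2\sigma$, and hence
$$\|\delta\|_1-2\|\delta\|_{(k-t)}\le2\sigma.$$
The NSP gives $\|\delta\|_{(k)}\le\|\delta\|_1/2$, so $\delta_k^*\ge\|\delta\|_1/(2n)$. The left side above is thus at least $t\|\delta\|_1/n$, and $\|\delta\|_1\le E$.

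For $l\le t$, at least $t$ of the $2t$ largest entries of $x$ lie outside $T_l$. Therefore $a_l\ge x_{2t}^*-E/t$. The algorithm cannot stop at such an iteration, since this would require $E\ge(t-1)x_{2t}^*$, contrary to (9). With $T=T_{t+1}$, (2) gives
$$t\,x_{2t}^*-E\le V_1-V_{t+1}\le\|x_T\|_1+E.$$
By (9), $\|x_T\|_1>\|x\|_{(3h)}$, so more than $3h$ of the $4h$ selections lie in $S$.

It follows that $|S\setminus T|\le k-2h$ and $|S\cup T|\le k+2h$. Since $j\mapsto\|\delta\|_{(j)}$ is concave, every nonzero kernel vector satisfies
$$\|\delta_{S\setminus T}\|_1+\|\delta_{S\cup T}\|_1\le2\|\delta\|_{(k)}<\|\delta\|_1.$$
Equivalently, $\|\delta_{S\setminus T}\|_1<\|\delta_{(S\cup T)^c}\|_1$, which makes $x$ the unique minimizer of (1). The next selection lies in $S$, so both cardinality bounds persist. ∎

For example, let $k\ge\alpha n$ with $\alpha>0$ fixed, let $h=\lfloor\varepsilon k\rfloor$, and let the $k+h$ amplitudes be independent standard Gaussians, as in the experiments of [1]. As $n\to\infty$, the quantities $x^*_{8h}$ and $\|x\|_{(3h)}/(3h)$ converge in probability. Both limits are asymptotic to $\sqrt{2\log(1/\varepsilon)}$ as $\varepsilon\to0$. Meanwhile,
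$$nh^{-2}\sigma_{k-8h}(x)\le9(n/h)\,x^*_{k-8h}\le C/\alpha$$
with probability tending to one. So (9) holds with probability tending to one for a small fixed $\varepsilon=\varepsilon(\alpha)$. Recovery then holds for all placements and signs of these amplitudes at once, even if $k$ is the largest order for which basis pursuit succeeds uniformly.

## III. Gaussian sensing matrices

For $1\le r\le s$, define
$$\mathcal C(s,r)=\{x\in\mathbb R^n:\ \|x\|_0\le s,\ \ x^*_{j+r}\le x_j^*/2\text{ for all }j\}.$$
These are the $s$-sparse vectors with at most $r$ magnitudes in any interval $(u,2u]$. For $r<s$, set
$$m^*=s\left(1+\frac{2\log(n/s)}{\log(s/r)}\right).$$

**Theorem 4.** *Let $A$ have independent standard Gaussian entries, and fix $\varepsilon\in(0,1)$.*

*(i) There is $\Delta_0(\varepsilon)$ with the following property. If $s/r\ge\Delta_0$ and $m\ge(1+\varepsilon)m^*$, then with probability at least $1-2e^{-s}$, Algorithm 1 recovers every vector of $\mathcal C(s,r)$.*

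*(ii) Let $s/r\to\infty$ with $rs^2\le n^{1-\kappa}$ for a fixed $\kappa>0$. If $m\le(1-\varepsilon)m^*$, then with probability tending to one, some vector of $\mathcal C(s,r)$ is not recovered.*

*(iii) Fix a support $S$ of size $s$. If $m\ge s+Cr\log(2s/r)\log(en/r)$, then with probability at least $1-2e^{-c(m-s)}$, Algorithm 1 recovers every vector of $\mathcal C(s,r)$ with support $S$.*

The proof is in Appendix B.

The success of basis pursuit depends only on the support and signs of $x$. To recover all of $\mathcal C(s,r)$, it must therefore recover all $s$-sparse vectors. For any matrix, this requires $m\ge2s$ and $m\ge cs\log(n/s)$ when $s\ge2$ [9, Chs. 2, 4, 10].

By contrast, for $s=n^{1/3}$ and $r=1$ the threshold of Sℓ₁M is $(5+o(1))s$. For $s=n^{1/4}$ and $r=\sqrt s$ it is $(13+o(1))s$. When $s$ is proportional to $n$ and $s/r$ is a large enough constant, $(1+\varepsilon)s$ measurements suffice for the whole class. No method can use fewer than $s$, because the class contains an open subset of an $s$-dimensional subspace.

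## IV. Conclusions

Sℓ₁M need not select correctly at every step. A fixed overlap between each iterate and the unselected part of the signal bounds the number of errors and forces exact recovery. This extends the guarantee of [1] beyond basis pursuit, by an unbounded factor for Gaussian matrices, without changing the algorithm.

The gains require unequal amplitudes, and large gains require a large dynamic range. We have proved $m^*$ to be the exact threshold in the range of Theorem 4(ii) and when $m^*=(1+o(1))s$. Its optimality in the remaining range is not established here, and noisy data are not treated.

## Appendix

### A. Useful lemmas

**Lemma 1** (known estimates). *Let $G$ be an $m\times p$ standard Gaussian matrix.*

*(a) For $t>0$, $\Pr(\|G\|>\sqrt m+\sqrt p+t)\le e^{-t^2/2}$* [9, Ch. 9].

*(b) For $2\le p\le m$, $d=m-p+1$ and $0<\lambda\le1$,*
$$\Pr\big(s_{\min}(G)\le\lambda\sqrt m\big)\le(e\lambda m/d)^d\le e^m\lambda^{m-p}$$
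[10, Prop. A.3].

*(c) If $k\le p$ and $m\ge Ck\log(ep/k)$, then $G$ has the NSP of order $k$ with constant $1/2$, with probability at least $1-2e^{-cm}$* [9, Chs. 6, 9].

**Lemma 2.** *Let $x'\ne0$ be supported outside $T$, and let the columns indexed by $T\cup\operatorname{supp}x'$ be independent. If $T\neq\emptyset$, assume the NSP of order $1$ and depth $|T|$ with constant $\gamma<1$. Extend $x'$ to a vector $x$ by giving each entry on $T$, in turn, a magnitude larger than $5/(1-\gamma)$ times the ℓ₁-norm of the vector built so far. Then the first $|T|$ selections of every run form $T$.*

*Proof:* Suppose that $T_l\subsetneq T$ indexes the $l-1$ largest entries, and let $p$ index the next one. Put $J=(T_l\cup\{p\})^c$, $\sigma=\|x_J\|_1$ and $\delta=z^l-x$. Optimality gives $\|\delta_J\|_1\le|\delta_p|+2\sigma$, and the NSP gives $|\delta_p|\le\gamma\|\delta_J\|_1$. Both $|\delta_p|$ and $\|\delta_J\|_1$ are thus at most $2\sigma/(1-\gamma)$. Hence
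$$|z_p^l|>\frac{3\sigma}{1-\gamma}\ge\|z^l_J\|_\infty,$$
and $q_l=p$. The run cannot stop here, because no feasible vector is supported in $T$. ∎

The next lemma uses a second moment computation of the kind developed for sparse regression codes [11].

**Lemma 3.** *Assume the hypotheses of Theorem 4(ii) and $m\ge s$. Let $G\in\mathbb R^{m\times(n-r)}$ and $g\in\mathbb R^m$ be independent and standard Gaussian. With probability tending to one, $g$ lies within distance $o(\sqrt{r\log n})$ of the span of some $s-r$ columns of $G$.*

*Proof:* Put $\Delta=s/r$, $p=s-r$, $B=\lfloor n/s\rfloor$ and $\lambda=\Delta^{-1/2}/\log\Delta$. Note that $p\sim s$ and $m/s=o(\log n)$. Condition on $g$, assuming $\|g\|_2^2\le2m$, which holds with probability tending to one.

Take $p$ disjoint blocks of $B$ column indices. Define a random unit vector $v$ by choosing one position uniformly and independently in each block. Place on these positions an independent vector $\omega$, uniform on the unit sphere of $\mathbb R^p$ conditioned on
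$$\frac1{2\sqrt p}\le|\omega_i|\le\frac2{\sqrt p}\quad\text{for all }i.$$
The conditioning event has probability at least $4^{-p}$, as one sees by normalizing a Gaussian vector with all magnitudes in $[1,2]$.

Let $\varphi$ be the density of $N(0,\lambda^2I_m)$, and let $Z=\mathbb E_v\,\varphi(g-Gv)$. Then $\mathbb E_GZ$ is the density of $N(0,(1+\lambda^2)I_m)$ at $g$. For independent copies $v,v'$, put $\rho=\langle v,v'\rangle$ and $\tilde\rho=\rho/(1+\lambda^2)$. The formula for the joint Gaussian density gives
$$\frac{\mathbb E_GZ^2}{(\mathbb E_GZ)^2}
=\mathbb E\left[(1-\tilde\rho^2)^{-m/2}\exp\frac{\|g\|_2^2\,\tilde\rho}{(1+\lambda^2)(1+\tilde\rho)}\right]
\le\mathbb E\big[(1-\tilde\rho^2)^{-m/2}e^{2m|\rho|}\big].\tag{10}$$
Let $j$ count the blocks in which $v$ and $v'$ use the same position. The bounds on $\omega$ imply
$$|\rho|\le\frac{4j}p,\qquad|\rho|\le1-\frac{p-j}{4p}.$$
We split the last expectation in (10) into three parts.

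The case $j=0$ contributes at most $1$.

For $1\le j\le(1-\varepsilon/2)p$, we have $|\rho|\le1-\varepsilon/8$, and the integrand is at most $e^{Cmj/(\varepsilon p)}$. The value $j$ has probability at most $(p/B)^j\le(2n^{-\kappa})^j$. Since $m/p=o(\log n)$, these values together contribute $o(1)$.

The event $j>(1-\varepsilon/2)p$ has probability at most $2^pB^{-(1-\varepsilon/2)p}$. Given the positions and $v'$, we have $\rho=\langle\omega,w\rangle$ for some $w$ with $\|w\|_2\le1$. Moreover, $1-\tilde\rho^2\ge(1-\rho^2+\lambda^2)/4$. A coordinate of a uniform unit vector has density at most $\sqrt p\,(1-\xi^2)^{(p-3)/2}$. The conditional expectation of the integrand is therefore at most
$$C^m\int_{-1}^1(1-\xi^2+\lambda^2)^{-m/2}(1-\xi^2)^{(p-3)/2}\,d\xi\le2C^m\lambda^{-(m-p+3)}.$$
Let $H=\frac12m^*\log\Delta=\frac s2\log\Delta+s\log(n/s)$. The logarithm of this third contribution is at most
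$$\Big[Cm+m\log\frac1\lambda\Big]-\Big[(p-3)\log\frac1\lambda+\Big(1-\frac\varepsilon2\Big)p\log B\Big].$$
The first bracket is at most $(1-\varepsilon+o(1))H$, and the second is at least $(1-\varepsilon/2-o(1))H$. This contribution also tends to zero.

Thus (10) is $1+o(1)$, and Chebyshev's inequality gives $Z\ge\frac12\mathbb E_GZ$ with probability tending to one. Some $v$ then has $\varphi(g-Gv)\ge\frac12\mathbb E_GZ$. Taking logarithms gives
$$\|g-Gv\|_2^2\le C\lambda^2m\log\Delta=\frac{Crm}{s\log\Delta}=o(r\log n).\qquad∎$$

### B. Proof of Theorem 4

Write $\Delta=s/r$. For every integer $j\ge1$, each vector of $\mathcal C(s,r)$ is $(jr,2^{-j})$-concentrated.

**Part (i).** Choose $j=j(\varepsilon)\ge2$ with $\tau(1-2^{1-j})\le1+\varepsilon/4$. Set
$$k=jr,\qquad K=\lfloor(1+\varepsilon/4)s\rfloor,\qquad\ell=\lfloor\varepsilon s/4\rfloor,\qquad p=K+\ell.$$
For large $\Delta$ we have $k\le K$ and $\ell\ge\varepsilon s/8$. By Theorem 2, it suffices to prove the NSP of order $k$ and depth $K$ with constant $1/2$.

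Since $s\log(n/s)\le m\log\Delta$, Lemma 1(a) and a union bound show that all submatrices with at most $s$ columns have norm at most $C\sqrt{m\log\Delta}$, except with probability $e^{-s}$.

Let $\lambda=\Delta^{-1/2}\log\Delta$. By Lemma 1(b), the probability that some $p$-column submatrix has least singular value at most $\lambda\sqrt m$ is bounded by $(en/p)^pe^m\lambda^{m-p}$. Since $p\le(1+\varepsilon/2)s$ and $m\ge(1+\varepsilon)m^*$, the logarithm of this bound is at most
$$p\log\frac ns+\frac{p-m}2\log\Delta+m(2+\log\log\Delta)\le-\frac{\varepsilon m}8\log\Delta+m(2+\log\log\Delta).$$
For large $\Delta$ this is at most $-m$.

Outside these two events, let $\delta\in\operatorname{Ker}A$ and let $Q$ index its $p$ largest entries. As in the standard block argument [9, Ch. 6], split the other entries, in decreasing order, into blocks of size $\ell$. The ℓ₂-norm of a block is at most $\ell^{-1/2}$ times the ℓ₁-norm of the preceding $\ell$ entries. Thus
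$$\lambda\sqrt m\,\|\delta_Q\|_2\le\|A\delta_{Q^c}\|_2\le C\sqrt{\frac{m\log\Delta}\ell}\;\sigma_K(\delta).$$
It follows that
$$\|\delta\|_{(k)}\le\sqrt k\,\|\delta_Q\|_2\le C\sqrt{\frac j{\varepsilon\log\Delta}}\;\sigma_K(\delta).$$
The last factor is at most $1/2$ once $\Delta\ge\Delta_0(\varepsilon)$.

**Part (ii).** If $m<s$, no output has $s$ nonzeros, so assume $m\ge s$. Almost surely any $s$ columns are independent. If condition (b) of Proposition 2 fails, some vector of $\mathcal C(s,1)\subset\mathcal C(s,r)$ is not recovered. We construct an event of probability tending to one on which recovery also fails when (b) holds.

Fix a set $R$ of $r$ indices and put $f=\sum_{i\in R}A_i$. For large $n$ we have $rm^2\le n^{1-\kappa/2}$. Define $t,t_1>0$ by
$$t^2=2\log(n/m)-\tfrac\kappa4\log n,\qquad t_1^2=2\log(rm)+\tfrac\kappa4\log n.$$
Then $t^2-t_1^2\ge\frac\kappa2\log n$ and $t^2\le2\log n$. Hence $t$ is of order $\sqrt{\log n}$, and $t_1/t\le1-\kappa/8$.

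*Step 1: dual vectors are short.* For a fixed unit vector $y$, the lower bound on the Gaussian tail gives, for large $n$,
$$\Pr\Big(\max_{i\notin R}|\langle A_i,y\rangle|\le t\Big)\le\exp(-m\,n^{\kappa/9}).$$
The unit sphere has a $1/n$-net of size at most $(3n)^m$, and all columns have norm at most $n$ with probability tending to one. So, with probability tending to one, every $y\in\mathbb R^m$ satisfies
$$\max_{i\notin R}|\langle A_i,y\rangle|\ge(t-1)\|y\|_2.\tag{11}$$

*Step 2: an auxiliary run.* Choose $T\subset R^c$ of size $s-r$ whose columns span the subspace closest to $f$. By Lemma 3 applied to $g=f/\sqrt r$, this distance is $o(r\sqrt{\log n})$ with probability tending to one.

Run Algorithm 1 on the data $f$, using only the columns outside $R$ and starting with $T$ freed. At each of the at most $m+1$ iterations, choose primal and dual optimal solutions $z^l,y^l$ as measurable functions of $f$ and those columns. Dual feasibility means that $y^l$ is orthogonal to the freed columns and that $|\langle A_i,y^l\rangle|\le1$ for $i\notin R$. By (11) and orthogonality to the columns in $T$, we have, uniformly in $l$,
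$$\|y^l\|_2\le\frac1{t-1},\qquad|\langle f,y^l\rangle|=o(r).$$

The vectors $A_i-f/r$, $i\in R$, are centered Gaussian with covariance $(1-1/r)I_m$. They are independent of $f$ and of the columns outside $R$. By a union bound, $|\langle A_i-f/r,y^l\rangle|\le t_1\|y^l\|_2$ for all $i\in R$ and all $l$, except with probability $4n^{-\kappa/8}$. Consequently,
$$|\langle A_i,y^l\rangle|\le1-\kappa/8+o(1)<1\qquad(i\in R).$$
Each $y^l$ is thus dual feasible for the full matrix. Each $z^l$, extended by zero on $R$, is therefore optimal for the full matrix.

*Step 3: the vector that is missed.* Assume condition (b) of Proposition 2. Apply Lemma 2 with $x'$ the indicator of $R$. This gives $x\in\mathcal C(s,r)$ for which the first $s-r$ selections form $T$. From then on, the vectors $x_T+z^l$ form a valid continuation of the run on $Ax$. All of them vanish on $R$, so the output differs from $x$.

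**Part (iii).** Since $\tau(\eta)-1=O(\sqrt{1-\eta})$, there is an integer $2\le j\le C\log(2s/r)$ with $\big(\tau(1-2^{1-j})-1\big)s\le r$. Let $k=jr$.

Fix $\Lambda\subset S$ of size $\min(k,s)$. Project the columns outside $S\setminus\Lambda$ onto the orthogonal complement of the span of those in $S\setminus\Lambda$. In an orthonormal basis, they form a standard Gaussian matrix with at least $m-s$ rows. Its kernel contains the restriction of every $\delta\in\operatorname{Ker}A$.

Apply Lemma 1(c) with order $2k$, and take a union bound over the at most $(en/k)^k$ choices of $\Lambda$. With probability at least $1-2e^{-c(m-s)}$,
$$\|\delta_\Lambda\|_1\le\tfrac12\|\delta_{(S\cup T)^c}\|_1$$
for all $\delta\in\operatorname{Ker}A$, all $\Lambda\subset S$ with $|\Lambda|\le k$, and all $T$ with $|T\setminus S|\le r$.

This is (8) with $\gamma=1/2$. The proof of Theorem 2 then gives (5) with $\eta=1-2^{1-j}$. Any $s+r\le m$ columns are almost surely independent, and Proposition 1 completes the proof. ∎

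## References

[1] V. L. Le, F. Lauer, and G. Bloch, "Selective ℓ₁ minimization for sparse recovery," *IEEE Trans. Automatic Control*, 2014.

[2] Y. Wang and W. Yin, "Sparse signal reconstruction via iterative support detection," *SIAM J. Imaging Sciences*, 2010. arXiv:0909.4359.

[3] M. A. Khajehnejad, W. Xu, A. S. Avestimehr, and B. Hassibi, "Improving the thresholds of sparse recovery: An analysis of a two-step reweighted basis pursuit algorithm," arXiv:1111.1396.

[4] M. A. Davenport and M. B. Wakin, "Analysis of orthogonal matching pursuit using the restricted isometry property," *IEEE Trans. Information Theory*, 2010.

[5] C. Herzet, A. Drémeau, and C. Soussen, "Relaxed recovery conditions for OMP/OLS by exploiting both coherence and decay," *IEEE Trans. Information Theory*, 2016.

[6] J. Wen, R. Zhang, and W. Yu, "Signal-dependent performance analysis of orthogonal matching pursuit for exact sparse recovery," *IEEE Trans. Signal Processing*, 2020.

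[7] T. Zhang, "Sparse recovery with orthogonal matching pursuit under RIP," *IEEE Trans. Information Theory*, 2011.

[8] H. Mansour and R. Saab, "Recovery analysis for weighted ℓ₁-minimization using a null space property," arXiv:1412.1565.

[9] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[10] N. Halko, P.-G. Martinsson, and J. A. Tropp, "Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions," *SIAM Review*, 2011.

[11] R. Venkataramanan, A. Joseph, and S. Tatikonda, "Lossy compression via sparse linear regression: Performance under minimum-distance encoding," *IEEE Trans. Information Theory*, 2014.
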